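\documentclass[a4paper]{article}

\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amsfonts}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\mat}[1]{\mathsf{#1}}
\newcommand{\one}{\mathtt{1}}
\newcommand{\zero}{\mathtt{0}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\K}{\mathcal{K}}
\renewcommand{\L}{\mathcal{L}}

\title{Almost Separable Matrices by Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An $m\times n$ binary matrix is almost $k$-separable if most sets of $k$ columns
are determined by the union of their supports. Aldridge, Baldassini and Gunderson
proved that $O(k\log n)$ rows suffice for every $k=o(n)$, with explicit constants.
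We give a short proof of their theorem, with the same constants. The $c$th term of
the usual union bound is at most $r(c)^c$, where $r$ turns out to be log-convex.
Checking $r$ at its two endpoints therefore bounds the whole sum by a geometric
series. The proof needs no division into ranges and no concentration inequality,
and it gives an explicit error bound for all $n$ and $k$.
\end{abstract}

\section{Introduction}

Let $\mat A$ be a binary matrix with $m$ rows and $n$ columns, and regard each
column as a set of rows. We call $\mat A$ \emph{$k$-separable} if every choice of
$k$ columns can be recovered from its union, and \emph{almost $k$-separable} if
all but a small proportion of the choices can. These are the designs that solve
nonadaptive group testing with no error and with a small probability of error,
respectively.

How many rows does an almost separable matrix need? Aldridge, Baldassini and
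Gunderson \cite{ABG} showed that $(1+\delta)M(n,k)$ rows are enough whenever
$k=o(n)$, for an explicit function $M(n,k)=O(k\log n)$. They take a random matrix
and bound the probability that a given $k$-set is confused with another by a sum
over $c=1,\dots,k$, where $c$ is the number of columns exchanged. Writing down this
sum is easy, and nearly all of their proof goes into estimating it.

We replace that estimate by one observation (Lemma \ref{convex}): once the
binomial coefficients are bounded in the standard way, the $c$th root of the $c$th
term is a log-convex function of $c$. It is therefore largest at $c=1$ or at
$c=k$, and the two quantities that define $M(n,k)$ are just what is needed to make
these two values small. This proves the theorem of \cite{ABG} in full, in a form
that also holds for finite $n$ (Theorem \ref{mainthm}).

Sections \ref{sepsec} and \ref{almsec} give definitions, earlier work and the
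statement. The whole proof is in Section \ref{secproof}. In Section \ref{gtsec} we
read off the group testing rates obtained in \cite{ABG}.

\section{Separable matrices}\label{sepsec}

We use the notation of \cite{ABG}. A \emph{$k$-set} is a subset of
$\{1,\dots,n\}$ with $k$ elements, and $1\le k<n$ throughout.

\begin{definition}
For an $m\times n$ binary matrix $\mat A$ and a set $\K$ of columns, let $S(\K)$
be the set of rows having a $\one$ in some column of $\K$. A $k$-set $\K$ has an
\emph{overlap} if $S(\L)=S(\K)$ for some $k$-set $\L\ne\K$. If no $k$-set has an
overlap, then $\mat A$ is \emph{$k$-separable}.
\end{definition}

As $S(\K)$ takes at most $2^m$ values, separability forces
$m\ge\log_2\binom nk\ge k\log_2(n/k)$. This counting bound is far from the truth.
By results of D'yachkov and Rykov \cite{dyachkov} and of Chen and Hwang
\cite{chen}, one needs $\Omega(k^2\log n/\log k)$ rows when $n$ is large compared
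with $k$.

\section{Almost separable matrices}\label{almsec}

The extra factor disappears if a few overlaps are tolerated.

\begin{definition}
A binary matrix with $n$ columns is \emph{$\epsilon$-almost $k$-separable} if the
number of $k$-sets with an overlap is at most $\epsilon\binom nk$.
\end{definition}

For fixed $k$, Malyutov \cite{malyutov} and Seb\H o \cite{sebo} showed that
$(1+o(1))k\log_2 n$ rows suffice. For growing $k$, there are short arguments
giving $(1+\delta)\ee k\ln n$ rows \cite{chan} and $(1+\delta)k\log_2(nk)$ rows
\cite[Section 4]{ABG}. Both miss $M(n,k)$ by a constant factor when
$k=n^{1-\beta}$ with $0<\beta<1$.

To reach $M(n,k)$, the proof in \cite[Appendix A]{ABG} expands each term of the
union bound by the binomial theorem, exchanges the two sums, and cuts the new outer
sum into three ranges. Each range has its own estimate, the middle one using the
Azuma--Hoeffding inequality, and a further inequality reconciles the three
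resulting conditions on $m$. We start from the same random matrix and the same
union bound, but need none of these steps.

Later work obtained better constants by more elaborate methods; see \cite{AJS} for
a survey. For $k=\Theta(n^\theta)$, Scarlett and Cevher \cite{SC} used
concentration of information densities to prove a bound that Aldridge
\cite{aldridge} showed to be optimal for matrices with IID entries. Coja-Oghlan,
Gebhard, Hahn-Klimroth and Loick \cite{CGHL1} found the threshold for random
matrices with nearly constant column weight, and then proved it optimal among all
designs \cite{CGHL2}. They exclude sets $\L$ far from $\K$ by a first moment bound,
whose terms they write as $c$th powers as we do, and sets close to $\K$ by a
separate expansion argument. Building on this, Bay, Price and Scarlett \cite{BPS}
showed that the optimal number of rows is asymptotic to
\[
  \min\left\{\max\left\{k\log_2\frac nk,\ \frac{k\log_2 k}{\ln 2}\right\},\ n\right\}
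\]
for all $k\le n/2$. That result implies the asymptotic theorem of \cite{ABG}, by a
much longer route. Our contribution is a simpler proof, and we do not improve on
these constants.

Here is the statement. Its second paragraph is the main theorem of
\cite[Theorem 7]{ABG}.

\begin{theorem}\label{mainthm}
For $\alpha\in[\ln2,1]$, put
\begin{align*}
  M_1(n,k,\alpha)&=\frac{k\ln(n/k)}{-\ln(1-2\ee^{-\alpha}+2\ee^{-2\alpha})},\\
  M_2(n,k,\alpha)&=\frac{\ln(nk)}{-\ln(1-2\ee^{-\alpha}+2\ee^{-\alpha(1+1/k)})},\\
  M(n,k)&=\min_{\alpha\in[\ln2,1]}\max\{M_1(n,k,\alpha),M_2(n,k,\alpha)\}.
\end{align*}
Whenever $1\le k<n$, $\delta>0$ and $m\ge(1+\delta)M(n,k)$, some $m\times n$
matrix is $15(k/n)^\delta$-almost $k$-separable.

In particular, let $k=o(n)$ and fix $\epsilon,\delta>0$. For all large $n$, an
$m\times n$ $\epsilon$-almost $k$-separable matrix exists for every
$m>(1+\delta)M(n,k)$, and we may take $m=O(k\log n)$.
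\end{theorem}

\section{Proof of main result}\label{secproof}

Fix an $\alpha\in[\ln2,1]$ that attains the minimum in $M(n,k)$. Let the entries
of the $m\times n$ matrix $\mat A$ be independent, each equal to $\zero$ with
probability $q=\ee^{-\alpha/k}$. Define functions of a real variable by
\[
  f(c)=1-2q^k+2q^{k+c}\quad(c\ge0),\qquad
  r(c)=\frac{\ee^2nk}{c^2}\,f(c)^{m/c}\quad(c>0).
\]
Both are positive, because $2q^k\le1$. The denominators of $M_1$ and $M_2$ are
$-\ln f(k)$ and $-\ln f(1)$.

The first lemma is the standard union bound, as used in \cite{sebo,ABG}.

\begin{lemma}\label{union}
For each $k$-set $\K$, we have
$\Pr(\K\text{ has an overlap})\le\sum_{c=1}^k r(c)^c$.
\end{lemma}

\begin{proof}
Let $\L$ be a $k$-set with $|\L\setminus\K|=c\ge1$. A row belongs to
$S(\L)\setminus S(\K)$ when it vanishes on $\K$ but not on $\K\cup\L$, which has
probability $q^k-q^{k+c}$. The same holds with $\K$ and $\L$ exchanged. The rows
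are independent, so $\Pr(S(\L)=S(\K))=f(c)^m$. The number of such $\L$ is
\[
  \binom kc\binom{n-k}c\le\left(\frac{\ee k}c\right)^c\left(\frac{\ee n}c\right)^c,
\]
so together they contribute at most $r(c)^c$.
\end{proof}

The second lemma takes the place of the asymptotic analysis in \cite{ABG}.

\begin{lemma}\label{convex}
The function $\ln r$ is convex on $[1,k]$. Hence $r(c)\le\max\{r(1),r(k)\}$ for
$1\le c\le k$.
\end{lemma}

\begin{proof}
Let $g=\ln f$. Since $g(0)=0$, we have $g(c)/c=\int_0^1g'(tc)\,\mathrm dt$, and so
\[
  \ln r(c)=\ln(\ee^2nk)-2\ln c+m\int_0^1g'(tc)\,\mathrm dt .
\]
Now $-2\ln c$ is convex, as is any average of convex functions, so it is enough to
show that $g'$ is convex on $[0,k]$.

Write $\lambda=\alpha/k$ and $u(x)=(\ee^\alpha/2-1)\ee^{\lambda x}$. Then
$f(x)=2q^{k+x}(1+u(x))$, while $f'(x)=-2\lambda q^{k+x}$ and $u'=\lambda u$.
Therefore
\[
  g'=-\frac{\lambda}{1+u},\qquad
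  g''=\frac{\lambda^2u}{(1+u)^2},\qquad
  g'''=\frac{\lambda^3u(1-u)}{(1+u)^3}.
\]
For $\ln2\le\alpha\le1$ and $0\le x\le k$ we have
\[
  0\le u(x)\le(\ee/2-1)\,\ee<0.36\times2.72<1 .
\]
Thus $g'''\ge0$ on $[0,k]$, as required.
\end{proof}

It remains to look at the two endpoints.

\begin{proof}[Proof of Theorem \ref{mainthm}]
Put $\rho=\ee^2(k/n)^\delta$. The conditions $m\ge(1+\delta)M_1$ and
$m\ge(1+\delta)M_2$ give, in turn,
\[
  r(k)=\ee^2\,\frac nk\,f(k)^{m/k}\le\ee^2\left(\frac nk\right)^{-\delta}=\rho,
  \qquad
  r(1)=\ee^2nk\,f(1)^m\le\ee^2(nk)^{-\delta}\le\rho .
\]
By Lemmas \ref{union} and \ref{convex}, each $k$-set has an overlap with
probability at most
\[
  \min\bigl\{1,\ \rho+\rho^2+\dots+\rho^k\bigr\}\le2\rho\le15(k/n)^\delta .
\]
This bounds the expected proportion of $k$-sets with an overlap, so some outcome of
$\mat A$ is $15(k/n)^\delta$-almost $k$-separable.

If $k=o(n)$, then $15(k/n)^\delta\le\epsilon$ for large $n$. Finally, substituting
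$\alpha=\ln2$ gives $M_1=k\log_2(n/k)$ and $M_2=k\log_2(nk)$, so
$M(n,k)\le2k\log_2n$.
\end{proof}

The calculus in Lemma \ref{convex} is of a familiar kind. The quantity
$f(c)^{1/c}$ is a weighted power mean of order $c$ of the numbers $1$ and $q$, and
the convexity of such means in their order has long been studied
\cite{shniad,stan}. Writing the logarithm of a mean as the average of a derivative
is a standard device in that subject; see, for example, Qi \cite{qi}. We have not
seen it applied to the overlap probability.

\section{Rates for nonadaptive group testing}\label{gtsec}

In group testing, the columns of $\mat A$ are items and the rows are tests. An
unknown, uniformly random $k$-set $\K$ of items is defective, and we observe the
set $S(\K)$ of positive tests. This identifies $\K$ unless $\K$ has an overlap, so
an $\epsilon$-almost $k$-separable design errs with probability at most $\epsilon$.

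Following Baldassini, Johnson and Aldridge \cite{BJA}, the \emph{rate} of a design
is $\frac1m\log_2\binom nk$. A number $R$ is \emph{achievable} if, for every
$\epsilon>0$ and all large $n$, some design has rate at least $R$ and error
probability at most $\epsilon$. As in \cite[Theorem 11]{ABG}, the main theorem
yields the following.

\begin{corollary}
Let $0<\beta<1$ and $k=\lceil n^{1-\beta}\rceil$. Every rate smaller than
\[
  \frac1{\ln2}\max_{\alpha\in[\ln2,1]}\min\left\{
    -\ln\left(1-2\ee^{-\alpha}+2\ee^{-2\alpha}\right),\
    2\alpha\ee^{-\alpha}\frac{\beta}{2-\beta}\right\}
\]
is achievable.
\end{corollary}

\begin{proof}
Fix any $\alpha\in[\ln2,1]$. The first entry of the minimum equals
$k\ln(n/k)/M_1$. Since $k\to\infty$, the second is the limit of
\[
  \frac{k\ln(n/k)}{M_2}
  =-k\ln\left(1-2\ee^{-\alpha}(1-\ee^{-\alpha/k})\right)\frac{\ln(n/k)}{\ln(nk)} .
\]
Now apply Theorem \ref{mainthm} with $m=\lceil(1+\delta)\max\{M_1,M_2\}\rceil$ and
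$\delta$ small, and use $\binom nk\ge(n/k)^k$.
\end{proof}

\section{Conclusions and further work}

The theorem of Aldridge, Baldassini and Gunderson follows from a union bound, the
sign of one third derivative, and a geometric series. The proof also explains the
shape of $M(n,k)$. The term $M_2$ rules out exchanging one column, the term $M_1$
rules out exchanging all $k$, and convexity takes care of everything in between.

For these random matrices, the plain union bound can give no better constant. Its
exact first and last terms are $k(n-k)f(1)^m$ and $\binom{n-k}kf(k)^m$. When
$k=o(n)$, the first tends to infinity if $m\le(1-\delta)M_2$, and the last does so
if $m\le(1-\delta)M_1$. The sharper results of \cite{SC,CGHL1,BPS} first discard
atypical configurations of the columns in $\K$. It would be interesting to know
whether, after such a step, a similar endpoint argument can reach the optimal
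constant without treating near and far sets separately.

\end{document}
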